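\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\SRPT}{\mathrm{SRPT}}

\title{The Price of Incentive Compatibility in Queues Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler can reduce response times by asking users how long their jobs will run, provided that the users have a reason to answer honestly. Grosof and Mitzenmacher showed that honesty can be obtained without payments in an M/G/1 queue with finitely many job sizes, once the noise in the estimates falls below a threshold that depends on the instance. They did not bound the resulting loss in performance.

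We determine the order of the worst-case loss at every noise level, for loads $\rho\ge1/2$. Let $\eps\in(0,1]$ bound the relative mean absolute error of the estimates, capped at $1$, and let $L=\ln(1+\eps/(1-\rho))$. For every $\rho<1$ and every known joint distribution of sizes and estimates with finite size variance, we construct an incentive compatible policy whose mean response time is within a factor $1+O(\sqrt L+L)$ of that of SRPT, the optimal policy for known sizes. This policy may idle the server. For every $\rho\ge1/2$ and every $\eps$ we prove a matching lower bound for all incentive compatible policies, even against a benchmark that sees only the estimates. When there are finitely many sizes and estimates, we also show that some incentive compatible policy that never idles achieves a factor $1+O(L^{1/9}+L)$.
\end{abstract}

\section{Introduction}

Shared computing systems often rely on their users for estimates of running times. Serving short jobs first lowers mean response time, but it also rewards users who understate. Where payments are unavailable, the scheduler's remedy is to delay jobs that run past their estimates. This remedy has a cost, because honest users also make mistakes.

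Grosof and Mitzenmacher~\cite{GM} formalized the problem in an M/G/1 queue with finitely many job sizes. Their MeasuredTrust policy sends an overrunning job to the back of the queue with a fixed probability. They proved that the probabilities which make honesty an equilibrium form an interval, that this interval can be computed efficiently, and that it tends to $[0,1]$ as the noise vanishes with the arrival rate and size distribution held fixed. At higher noise the interval can be empty, and their theorems do not compare the resulting response time with the optimum. They asked how accurate estimates must be for honesty and social benefit to be attainable together, and whether continuous distributions can be handled.

We replace the small-noise limit by a bound that holds at every noise level and is tight up to absolute constants for $\rho\ge1/2$. The relevant quantity is the ratio of the mean relative error $\eps$ to the spare capacity $1-\rho$. In the worst case, the best incentive compatible policy is worse than Shortest Remaining Processing Time (SRPT) by a factor
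\[
1+\Theta\!\left(\sqrt{\frac{\eps}{1-\rho}}\right)\ \text{ if }\eps\le1-\rho,
\qquad
1+\Theta\!\left(\ln\Big(1+\frac{\eps}{1-\rho}\Big)\right)\ \text{ if }\eps\ge1-\rho .
\]
The upper bound (Theorem~\ref{thm:upper}) covers every size distribution of finite variance, discrete or continuous, and uses a policy that sometimes idles. In the finite model of~\cite{GM}, their own punishment of moving a job to the back is enough, with no idling, at the cost of a weaker exponent in the first regime (Theorem~\ref{thm:wc}). The lower bound (Theorem~\ref{thm:lower}) is due to incentives alone: it holds against a scheduler that has the same noisy estimates but need not elicit them.

Two ideas drive the upper bounds. First, we test for overruns only at a sparse set of ages, chosen so that they rarely separate a job's size from its estimate. Second, we deter understatement and tolerate overstatement. A user who asks for a lower priority does not increase our bounds on anyone else's delay, and does so only when it lowers her own.

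\section{Related Work}

\subsection{Incentives in queues}

The closest work is~\cite{GM}. We take from it the model, the stepwise demotion of overrunning jobs, and the random move to the back of the queue. We know of no later bounds for that model. Earlier work on incentives in queues mostly uses prices, as in~\cite{MW}. Feige and Tennenholtz~\cite{FT} study users who are unsure of their job lengths in a batch model with a common deadline, and let a job's priority worsen with the error in its report. Lin et al.~\cite{LOFBT} give non-monetary scheduling mechanisms for long-lived agents, using virtual transfers over time. In our setting each user appears only once.

We use several standard ideas from mechanism design: deliberate delay in a queue~\cite{Afeche}, degraded service as a substitute for payment~\cite{HR}, rare but large punishments~\cite{Becker}, piecewise linear losses whose minimizers are quantiles~\cite{Gneiting}, and the revelation principle~\cite{Myerson}.

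\subsection{Scheduling with estimates}

Mitzenmacher~\cite{Mitz} derived response time formulas for policies that use predicted sizes. Scully, Grosof and Mitzenmacher~\cite{SGM} gave a policy whose ratio to SRPT is bounded independently of the load when \emph{every} estimate is within a fixed factor of the true size, and tends to $1$ with that factor. Liu et al.~\cite{LLSW} study how few predictions are needed in heavy traffic. These works do not concern strategic users. Our error measure is an average, so individual estimates may be arbitrarily wrong, and some dependence on the load is then unavoidable.

A policy that ignores estimates is trivially incentive compatible. Bansal, Kamphorst and Zwart~\cite{BKZ} showed that one such policy is within $O(\log\frac1{1-\rho})$ of SRPT as $\rho\to1$, given a finite moment of order above two, and that this order is tight. Thus the heavy-traffic order of our upper bound at $\eps=1$ was known. Their policy extends the algorithm of Kalyanasundaram and Pruhs~\cite{KP}, whose randomized demotion thresholds are a precursor of our choice of test ages.

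\subsection{Queueing background}

SRPT minimizes mean response time when sizes are known~\cite{Schrage}, and was analyzed by Schrage and Miller~\cite{SM}. As in~\cite{GM}, we obtain response times from the SOAP analysis of age-based policies~\cite{SOAP}. Our lower bound combines an incentive constraint with work conservation in the manner of Kleinrock~\cite{Kleinrock}. The textbook M/G/1 formulas we use can be found in~\cite{HB}.

\section{Definitions and Notation}

Jobs arrive at a unit-speed server as a Poisson process of rate $\lambda$. Each job has a \emph{size} $S>0$ and an \emph{internal estimate} $R>0$, and the pairs $(S,R)$ are i.i.d. Throughout, we assume
\[
E[S^2]<\infty,\qquad \rho=\lambda E[S]<1,\qquad\text{and we write }\delta=1-\rho .
\]
An \emph{instance} consists of $\lambda$ and the law of $(S,R)$, and is known to the scheduler and the users. It is \emph{finite} if $S$ and $R$ take values in a set $Z=\{z_1<\dots<z_n\}$, as in~\cite{GM}. For each possible estimate $r$ we fix a conditional law of $S$ with finite mean, and write $E[\,\cdot\mid r]$ and $P(\,\cdot\mid r)$.

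Each user owns one job. She sees $R$, but neither $S$ nor the state of the queue, and declares one of the possible estimates. The scheduler sees declared estimates and \emph{ages}, meaning service received so far. It may randomize, and may preempt without loss of work. A job leaves as soon as its age reaches its size. A policy is \emph{work conserving} if the server runs at full speed whenever a job is present. Other policies may pause or slow the server, which we call idling. We consider only policies that have a stationary regime.

Let $U(s,r')$ be the mean response time of a single job of size $s$ that declares $r'$ and arrives to a stationary system in which everyone else is honest. The overall mean response time is $E[T]=E[U(S,R)]$.

\begin{definition}
A policy is \emph{incentive compatible} if $E[U(S,r)\mid r]\le E[U(S,r')\mid r]$ for all possible estimates $r,r'$.
\end{definition}

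\begin{definition}
For $\eps\in(0,1]$, an instance is \emph{$\eps$-accurate} if $\min\{1,\,E|S-R|/E[S]\}\le\eps$. We write
\[
x=\eps/\delta,\qquad L=\ln(1+x).
\]
\end{definition}

Every instance is $1$-accurate. In an $\eps$-accurate instance, one of the functions $f(r)=r$ and $f(r)=0$ satisfies
\begin{equation}\label{eq:f}
E|S-f(R)|\le\eps E[S].
\end{equation}
The notation $O(\cdot)$ and $\Theta(\cdot)$ hides only absolute constants.

Our policies use increasing \emph{checkpoints} $(y_m)_{m\in\mathbb Z}$, with $y_m\to0$ as $m\to-\infty$ and $y_m\to\infty$ as $m\to\infty$. For $s>0$, let $\cl s$ be the least $m$ with $s\le y_m$. On the basis of its declared estimate, a job is assigned a \emph{class} $k\in\mathbb Z$. Its rank at age $a$ is
\begin{equation}\label{eq:rank}
\operatorname{rank}(k,a)=
\begin{cases}
y_k-a & \text{if } a<y_k,\\
y_{m+1} & \text{if } y_m\le a<y_{m+1}\text{ for some } m\ge k.
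\end{cases}
\end{equation}
The job of least rank is served, with ties broken First-Come-First-Served (FCFS). So a job counts down as in SRPT until it overruns, and is then demoted step by step as in MeasuredTrust. A job may also be \emph{sent to the back}, which gives it rank $\infty$ from then on. Our two policies use this option differently.
\begin{itemize}
\item \emph{PostedTimes} sends a small random fraction of jobs to the back on arrival. It serves them slowly, and newest first, so that every job's mean response time equals a value posted in advance.
\item \emph{GradedTrust} sends a job to the back only when it overruns a checkpoint, with a probability that depends on the checkpoint. It is work conserving.
\end{itemize}
The parameters of both are chosen in Section~\ref{sec:proofs}.

\subsection{Example}

Let $\lambda=0.2$, and let $(S,R)$ equal $(4,4)$, $(5,4)$ and $(5,5)$ with probabilities $0.7$, $0.1$ and $0.2$. The load is $0.86$ and the relative error is about $2.3\%$. FCFS has mean response time $17.66$. Nonpreemptive priority to estimate $4$ lowers this to $16.56$, but the two estimates then wait $5.5$ and $39.3$ on average, so every user would declare $4$.

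To prevent this, the scheduler must delay jobs that declare $4$ and run for $5$, and one job in ten does so honestly. The proof of Theorem~\ref{thm:lower} shows that these delays use up the whole gain: no incentive compatible policy beats FCFS here.

\section{Results}

Our main result gives an incentive compatible policy for every instance, together with a performance guarantee.

\begin{theorem}[Arbitrary Noise]\label{thm:upper}
There is an absolute constant $C$ such that every $\eps$-accurate instance has an incentive compatible policy, which may idle, with
\[
E[T]\le\big(1+C(\sqrt L+L)\big)\,E[T^{\SRPT}].
\]
For a finite instance, the policy can be computed with a number of arithmetic operations polynomial in $n$, $\log(z_n/z_1)$ and $1/\eps$.
\end{theorem}

Our second result removes idling in the finite model. Its proof uses a fixed point theorem, so we claim only existence.

\begin{theorem}[No Idling]\label{thm:wc}
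There is an absolute constant $C'$ such that every finite $\eps$-accurate instance has a work conserving, incentive compatible policy with
\[
E[T]\le\big(1+C'(L^{1/9}+L)\big)\,E[T^{\SRPT}].
\]
\end{theorem}

In the limit of~\cite[Theorem~3]{GM}, the arrival rate and size distribution are fixed and $E|S-R|\to0$. Both theorems then give incentive compatible policies whose mean response time tends to the optimum, at a rate that does not depend on the number or spacing of the sizes. MeasuredTrust tends instead to Preemptive Shortest Job First, which is in general not optimal.

Our last result shows that Theorem~\ref{thm:upper} cannot be improved beyond its constant when $\rho\ge1/2$. Let Prio be the policy that observes the internal estimates and gives nonpreemptive priority to smaller ones.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $\rho\in[1/2,1)$ and $\eps\in(0,1]$, there is a finite $\eps$-accurate instance with load $\rho$ and two possible estimates in which every incentive compatible policy, idling or not, has
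\[
E[T]\ \ge\ E[T^{\mathrm{FCFS}}]\ \ge\ \big(1+c(\sqrt L+L)\big)\,E[T^{\mathrm{Prio}}].
\]
\end{theorem}

Since SRPT is optimal, for $\rho\ge1/2$ the worst-case ratio is $1+\Theta(\sqrt L+L)$ against either of two benchmarks: SRPT, or the best policy that observes the internal estimates. For work conserving policies on finite instances, the same order holds when $\eps\ge1-\rho$, and the worst-case ratio tends to $1$ if and only if $\eps/(1-\rho)\to0$.

These theorems also give a worst-case answer to the question of~\cite{GM} about social benefit. A baseline that is more than a factor $1+C(\sqrt L+L)$ from SRPT can always be beaten by an incentive compatible policy. A baseline that is a factor $1+c(\sqrt L+L)$ from SRPT sometimes cannot.

\section{Formulas}

\subsection{SOAP Background}

Consider a policy that serves the job of least rank, with FCFS tiebreaking, where a job's rank depends on its age and on data drawn i.i.d.\ at arrival. For a rank $w$, let $\rho_{<w}$ be $\lambda$ times the mean service a job receives before it completes or first has rank at least $w$. Define $\rho_{\le w}$ in the same way, with ``greater than $w$''. Let $\Psi_w$ be $\lambda/2$ times the expected sum of the squared lengths of the maximal age intervals in $[0,S)$ on which the job's rank is at most $w$.

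Tag a job of size $s$, and let $w(a)$ be its largest rank over ages in $[a,s)$. This maximum is attained for all the policies we use. By~\cite[Theorem~5.5]{SOAP}, the tagged job has mean response time
\begin{equation}\label{eq:soap}
\frac{\Psi_{w(0)}}{(1-\rho_{<w(0)})(1-\rho_{\le w(0)})}+\int_0^s\frac{da}{1-\rho_{<w(a)}} .
\end{equation}
The tagged job enters only through $s$ and $w(\cdot)$, so the formula also applies to a single dishonest job.

\subsection{Checkpoint policies}

We bound all delays in terms of a \emph{reference estimate} $K=K(R)>0$, to be chosen later. Define
\begin{gather*}
A(y)=\frac\lambda2E[\min(S,y)^2],\qquad
u(y)=1-\lambda E[\min(S,y)\ind(K\le y)],\qquad u_m=u(y_m),\\
g_m=\frac{A(y_m)}{u_{m-1}u_m},\qquad h(w)=\frac1{u_m}\ \text{ for } y_m<w\le y_{m+1}.
\end{gather*}
The function $u$ is nonincreasing and at least $\delta$, so $g$ and $h$ are nondecreasing.

\begin{lemma}\label{lem:formula}
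Suppose each honest job, based on its own estimate and independent coins, receives a class $k\ge\cl K$. Suppose it follows~\eqref{eq:rank}, except that it may be sent to the back on arrival or at a checkpoint $y_m$ with $m\ge k$. Put
\[
\tilde u_m=1-\rho_{\le y_m},\qquad
\tilde g_m=\frac{\Psi_{y_m}}{\tilde u_{m-1}\tilde u_m},\qquad
\tilde h(w)=\frac1{\tilde u_m}\ \text{ for } y_m<w\le y_{m+1}.
\]
Then $\tilde u_m\ge u_m$ and $\Psi_{y_m}\le A(y_m)$, so $\tilde g\le g$ and $\tilde h\le h$. Both $\tilde g$ and $\tilde h$ are nondecreasing. A tagged job of size $s$ and any class $k$ that is not sent to the back has mean response time
\begin{equation}\label{eq:U}
\tilde U(s,k)=
\begin{cases}
\tilde g_k+\int_{y_k-s}^{y_k}\tilde h(w)\,dw & \text{if } \cl s\le k,\\[2pt]
\tilde g_{\cl s}+s/\tilde u_{\cl s-1} & \text{if } \cl s>k.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
A job sent to the back on arrival never has finite rank. Any other job has rank at most $y_m$ on a single, possibly empty, interval of ages. If its class is $k\le m$, this interval is $[0,\min(S,y_m))$, cut short if the job is sent to the back. If $k>m$, it is $[y_k-y_m,\min(S,y_k))$. The interval grows with $m$ and has length at most $\min(S,y_m)$. It contributes to $\rho_{\le y_m}$ only if $k\le m$, which implies $K\le y_m$. This proves the inequalities and the monotonicity.

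A job's rank starts at, and jumps up to, only checkpoint values or $\infty$. Hence $\rho_{<w}=\rho_{\le y_m}$ for $y_m<w\le y_{m+1}$. The tagged job has $w(a)=y_k-a$ if $\cl s\le k$, and $w(a)=y_{\cl s}$ otherwise. Substituting in~\eqref{eq:soap} gives~\eqref{eq:U}.
\end{proof}

The following \emph{budget} $\Phi$ will cover both a job's response time and its punishment:
\[
D_k=g_k+\int_0^{y_k}h(w)\,dw,\qquad
J_m=g_m+\frac{y_m}{u_{m-1}},\qquad
\Phi(s,k)=D_k+2\sum_{m=k+1}^{\cl s}J_m .
\]
An empty sum is zero. Note that $D_m\le J_m\le J_{m+1}$.

\subsection{SRPT}

Let $N=\lambda E[T^{\SRPT}]$, so that $N\ge\rho$. Define
\[
v(y)=\delta+\lambda E[S\ind(S>y)],\qquad \omega(y)=\delta+\lambda E[(S-y)^+].
\]
Both $u$ and $v$ are at least $\omega$. The formula of~\cite{SM}, which is~\eqref{eq:soap} with rank equal to remaining size, reads $N=N_{\rm wait}+N_{\rm res}$, where
\[
N_{\rm wait}=\lambda E\left[\frac{A(S)}{v(S-)v(S)}\right],\qquad
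N_{\rm res}=\lambda E\int_0^S\frac{da}{v(a)} .
\]
We will use the Stieltjes identity
\begin{equation}\label{eq:dv}
d\Big(\frac1{v}\Big)(y)=\frac{\lambda y\,P(S\in dy)}{v(y-)v(y)} .
\end{equation}
The next lemma collects two lower bounds on $N$. The identity in its proof is a case of the work integral of~\cite{SGH}, and the second bound is a weak form of one in~\cite{WHO}. We include the short proof so that atoms are covered.

\begin{lemma}\label{lem:srpt}
For all $y>0$ we have $\dfrac{A(y)}{y\,\omega(y)}\le4N$. Moreover, $\ln(1/\delta)\le8N$.
\end{lemma}

\begin{proof}
By~\eqref{eq:dv}, $N_{\rm wait}=\int (A(y)/y)\,d(1/v)$. The function $A(y)/y$ vanishes at $0$ and $\infty$, and has derivative $\lambda P(S>y)-A(y)/y^2$ almost everywhere. Integrating by parts and adding $N_{\rm res}$ gives
\[
N=\int_0^\infty\frac{A(y)}{y^2v(y)}\,dy .
\]
Since $S\ind(S>2y)\le2(S-y)^+$, we have $v(2y)\le2\omega(y)$. Restricting the integral to $[2y,\infty)$ gives $N\ge A(y)/(2y\,v(2y))\ge A(y)/(4y\,\omega(y))$. Finally, $\lambda P(S>y)\le2A(2y)/y^2$, so
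\[
\ln\frac1\delta=\int_0^\infty\frac{\lambda P(S>y)}{\omega(y)}\,dy
\le\int_0^\infty\frac{4A(2y)}{y^2v(2y)}\,dy=8N.\qedhere
\]
\end{proof}

\section{Proofs of results}\label{sec:proofs}

\subsection{Choosing Checkpoints}

Both upper bounds rest on the following lemma, which involves no incentives.

\begin{lemma}\label{lem:budget}
Suppose $P(S\ge K\mid R)\ge1/2$, and let $\Lambda=\ln(1+\lambda E|S-K|/\delta)$. For every $\theta\in(0,1/2]$ and $t>0$ there are checkpoints $y_m\in[te^{2m\theta},te^{(2m+1)\theta}]$ such that
\[
E[\Phi(S,\cl K)]\le\left(1+O\Big(\theta+\frac{\Lambda}{\rho\theta}\Big)\right)E[T^{\SRPT}].
\]
\end{lemma}

\begin{proof}
By Markov's inequality $K\le2E[S\mid R]$, so $\Lambda$ is finite. Define
\[
q(y)=\lambda P\big(\min(S,K)\le y<\max(S,K)\big),\qquad
Q(y)=\delta+\int_y^\infty q,\qquad
\eta(y)=\frac{y\,q(y)}{Q(y)} .
\]
Thus $q(y)$ is the arrival rate of jobs whose size and reference estimate are separated by $y$. We have $\int_0^\infty\eta(y)\,dy/y=\ln(Q(0)/\delta)=\Lambda$. The windows $[te^{2m\theta},te^{(2m+1)\theta}]$ are disjoint, and each has measure $\theta$ under $dy/y$. In each window, choose $y_m$ where $\eta$ is at most its average under this measure. Writing $\eta_m=\eta(y_m)$, $v_m=v(y_m)$ and $\gamma=e^{3\theta}$, we get
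\[
H:=\sum_m\eta_m\le\frac\Lambda\theta,\qquad e^\theta\le\frac{y_{m+1}}{y_m}\le\gamma .
\]

\emph{Comparing loads.} We first show that $Q\le u$. We have
\[
Q(y)-\delta=\lambda E\big[(S-\max(K,y))^++(K-\max(S,y))^+\big].
\]
The second summand is at most $K\ind(K>y)\ind(S<K)$. By the hypothesis on $K$, its mean is at most that of $K\ind(K>y)\ind(S\ge K)$. Since $(S-K)^++K\ind(S\ge K)\le S$,
\[
Q(y)-\delta\le\lambda E\big[(S-y)^+\ind(K\le y)+S\ind(K>y)\big]=u(y)-\delta .
\]
Next, $v(y)-u(y)=\lambda E[y\ind(K\le y<S)-S\ind(S\le y<K)]$, which is at most $y\,q(y)$ in absolute value. Together these give
\begin{equation}\label{eq:close}
q(y_m)\le\frac{\eta_mu_m}{y_m},\qquad
\left|\frac1{u_m}-\frac1{v_m}\right|\le\frac{\eta_m}{v_m}.
\end{equation}
We now split $\lambda E[\Phi(S,\cl K)]$ into three parts.

\emph{Jobs with $\cl S\ne\cl K$.} Write $i=\cl S$ and $k=\cl K$. If $i>k$, then $\Phi\le3\sum_{m=k}^{i-1}J_{m+1}$, and $K\le y_m<S$ for each $m$ in the sum. If $i<k$, then $\Phi\le J_k$ and $S\le y_{k-1}<K$. By~\eqref{eq:close} and Lemma~\ref{lem:srpt}, these jobs contribute at most
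\begin{equation}\label{eq:part1}
3\sum_mq(y_m)J_{m+1}
\le3\sum_m\eta_m\left(\frac{A(y_{m+1})}{y_mu_{m+1}}+\frac{y_{m+1}}{y_m}\right)
\le3\gamma H(4N+1).
\end{equation}

\emph{The term $g$ for jobs with $\cl S=\cl K$.} Let $\lambda_m=\lambda P(\cl S=\cl K=m)$. The definition of $u$ gives $u_{m-1}-u_m\ge\lambda_my_{m-1}$. Hence, by~\eqref{eq:close},
\begin{align*}
\lambda_mg_m&\le\frac{A(y_m)}{y_{m-1}}\left(\frac1{u_m}-\frac1{u_{m-1}}\right)\\
&\le\frac{A(y_m)}{y_{m-1}}\left(\frac1{v_m}-\frac1{v_{m-1}}\right)
+(\eta_m+\eta_{m-1})\frac{A(y_m)}{y_{m-1}v_m}.
\end{align*}
The function $A(y)/y^2$ is nonincreasing, so $sA(y_m)/y_{m-1}\le\gamma^2A(s)$ whenever $\cl s=m$. Apply this and~\eqref{eq:dv} to the first term, and Lemma~\ref{lem:srpt} to the second. We obtain
\begin{equation}\label{eq:part2}
\sum_m\lambda_mg_m\le\gamma^2N_{\rm wait}+8\gamma HN .
\end{equation}

\emph{The term $\int h$ for jobs with $\cl S=\cl K$.} This part is at most
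\[
\lambda E\int_0^{y_{\cl S}}h(w)\,dw=\sum_m\lambda P(S>y_m)\,\frac{y_{m+1}-y_m}{u_m}.
\]
We have $\lambda P(S>y_m)(y_{m+1}-y_m)\le(\gamma-1)v_m$. So by~\eqref{eq:close}, replacing every $u_m$ by $v_m$ changes the sum by at most $(\gamma-1)H$. After this replacement, the range $w\le S$ of the integral contributes at most $N_{\rm res}$, because $v$ is nonincreasing. The range $S<w\le y_{\cl S}$ has length at most $(\gamma-1)S$, so it contributes at most
\[
(\gamma-1)\,\lambda E\left[\frac{S}{v_{\cl S-1}}\right]
=(\gamma-1)\sum_m\frac{v_{m-1}-v_m}{v_{m-1}}\le(\gamma-1)\ln\frac1\delta .
\]
By Lemma~\ref{lem:srpt}, this part is therefore at most
\begin{equation}\label{eq:part3}
N_{\rm res}+(\gamma-1)(8N+H).
\end{equation}

Adding \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3} gives
\[
\lambda E[\Phi(S,\cl K)]\le\big(\gamma^2+8(\gamma-1)\big)N+\gamma H(20N+4).
\]
The lemma follows from $\gamma=1+O(\theta)$, $H\le\Lambda/\theta$ and $1\le N/\rho$.
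\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We post a response time $V(s,k)$ for every size and class, and give each estimate the class that it prefers. We then show that the posted times can be delivered exactly.

\begin{proof}
Let $K(r)$ be the least median of $S$ given $R=r$. Then $K>0$ and $P(S\ge K\mid R)\ge1/2$. A median minimizes mean absolute error, so~\eqref{eq:f} gives $\Lambda\le\ln(1+\rho x)$. This is at most $2\rho L$. Indeed, the claim is clear if $\rho\ge1/2$, and otherwise $x\le2$, so that $x\le2L$. Apply Lemma~\ref{lem:budget} with $t=1$ and $\theta=\min(\sqrt L,1/2)$ to get
\begin{equation}\label{eq:phi1}
E[\Phi(S,\cl K)]\le\big(1+O(\sqrt L+L)\big)E[T^{\SRPT}].
\end{equation}

\emph{The posted times.} For a small $\tau>0$, let $\hat g_m=g_m+\tau y_m$ and
\[
V(s,k)=\tau(1+s)+\hat g_k+\int_{(y_k-s)^+}^{y_k}h(w)\,dw
+2\sum_{m=k+1}^{\cl s}\left(\hat g_m+\frac{\min(s,y_m)}{u_{m-1}}\right).
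\]
Because the checkpoints grow geometrically,
\[
V(S,\cl K)\le\Phi(S,\cl K)+\tau\left(1+S+\gamma K+\frac{2\gamma S}{1-e^{-\theta}}\right).
\]
The bracket has finite mean. Fix $\tau$ so that
\begin{equation}\label{eq:Vphi}
E[V(S,\cl K)]\le E[\Phi(S,\cl K)]+\theta E[S].
\end{equation}

\emph{No user prefers a class below $\cl K$.} Fix $r$ and $k<\cl{K(r)}$, and let
\[
\Gamma(s)=\hat g_{k+1}+\min(s,y_{k+1})/u_k .
\]
Since $h\le1/u_k$ on $(0,y_{k+1}]$, the second and third terms of $V(s,k+1)$ sum to at most $\Gamma(s)$. If $s>y_k$, the sum in $V(s,k)$ exceeds the sum in $V(s,k+1)$ by one term, which contributes $2\Gamma(s)$. As $\Gamma$ is nondecreasing,
\[
V(s,k+1)-V(s,k)\le
\begin{cases}
\Gamma(y_k)&\text{if } s\le y_k,\\
-\Gamma(y_k)&\text{if } s>y_k.
\end{cases}
\]
Since $y_k<K(r)$, we have $P(S>y_k\mid r)\ge1/2$. Hence $E[V(S,k+1)\mid r]\le E[V(S,k)\mid r]$.

Also $V(s,k)\ge\tau y_k\to\infty$ as $k\to\infty$. So $E[V(S,k)\mid r]$ attains its minimum over all $k\in\mathbb Z$ at some $k\ge\cl{K(r)}$. Let $\kappa(r)$ be the least such $k$. PostedTimes assigns class $\kappa(r)$ to a job that declares $r$.

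\emph{Delivering the posted times.} Send each job to the back on arrival, independently, with a small probability $b$. Call these jobs \emph{slow} and the others \emph{regular}. Regular jobs follow~\eqref{eq:rank} and are unaffected by slow jobs, so Lemma~\ref{lem:formula} gives their mean response time $\tilde U(s,k)$. Let
\[
\Delta(s,k)=V(s,k)-(1-b)\tilde U(s,k).
\]
We claim that $\Delta(s,k)-\tau(1+s)$ is nonnegative and nondecreasing in $s$. The function $\tilde U$ has both properties, so it suffices to compare $V-\tau(1+s)$ with $\tilde U$. Both are left continuous in $s$, and:
\begin{itemize}
\item As $s\downarrow0$, their values are $\hat g_k\ge\tilde g_k$.
\item On $(0,y_k)$, their slopes are $h(y_k-s)\ge\tilde h(y_k-s)$.
\item On $(y_{m-1},y_m)$ with $m>k$, their slopes are $2/u_{m-1}\ge1/\tilde u_{m-1}$.
\item Just after $y_{m-1}$ with $m>k$, the first jumps by $2(\hat g_m+y_{m-1}/u_{m-1})$. The second jumps by at most its new value, $\tilde g_m+y_{m-1}/\tilde u_{m-1}$.
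\end{itemize}
This proves the claim.

Slow jobs hold the server only when no regular job is present, in preemptive Last-Come-First-Served order. A slow job of class $k$ is slowed or paused so that it must hold the server for a total time $X(a,k)$ to reach age $a$. This can be done without knowing its size, provided $X(a,k)-a$ is nonnegative, nondecreasing and left continuous in $a$.

The mean amount of regular work in the system is
\[
W_b=\frac{(1-b)A(\infty)}{1-(1-b)\rho}\le\frac{A(\infty)}\delta ,
\]
and the total load, counting holding time, is $\rho'=(1-b)\rho+b\lambda E[X(S,\kappa(R))]$. A slow job waits for the regular work that it finds and for every job that arrives before it leaves. Its response time is thus a busy period, with mean $(W_b+X(s,k))/(1-\rho')$ if $\rho'<1$. Set
\[
\zeta=\frac{1-(1-b)\rho+b\lambda W_b}{1+\lambda E[\Delta(S,\kappa(R))]},\qquad
X(s,k)=\frac{\zeta\,\Delta(s,k)}b-W_b .
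\]
We have $\zeta\ge\zeta_0:=\delta/(1+\lambda E[V(S,\kappa(R))])$, and $\zeta_0>0$ does not depend on $b$. Choose $b\in(0,1)$ with $\zeta_0\tau/b\ge\max(1,A(\infty)/\delta)$. By the claim, $X(s,k)-s$ then has the required properties. Substituting $X$ into the formula for $\rho'$ gives $1-\rho'=\zeta>0$. So a slow job has mean response time $\Delta(s,k)/b$.

Averaging over the coin, $U(s,r')=V(s,\kappa(r'))$ for all $s$ and $r'$. Since $\kappa(r)$ minimizes $E[V(S,k)\mid r]$, the policy is incentive compatible and $E[T]\le E[V(S,\cl K)]$. The bound now follows from~\eqref{eq:phi1} and~\eqref{eq:Vphi}.

\emph{Computation.} In a finite instance, $u(y)=1$ for $y<z_1$, and $V(s,k)$ increases with $k$ for $k\ge\cl{z_n}$ and $s\in Z$. So only $O(1+\log(z_n/z_1)/\theta)$ checkpoints matter, and $\theta\ge\sqrt\eps/2$. The function $q$ is a right continuous step function with jumps in $Z$, and $y/Q(y)$ is increasing. Hence the minimum of $\eta$ over a window is attained at its left end or at a point of $Z$. Every other quantity is an explicit finite sum or minimum.
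\end{proof}

\subsection{Proof of Theorem~\ref{thm:wc}}

Without idling, the largest jobs are hard to punish, because they are already served nearly last. We therefore give up on deterring a small amount of load. For the remaining jobs, the back of the queue is appreciably worse than their usual place.

\begin{proof}
Let $\theta=\min(L^{1/9},1/2)$. If $\rho<\theta$, use preemptive Last-Come-First-Served. It ignores estimates and has $E[T]=E[S]/\delta\le(1+2\theta)E[T^{\SRPT}]$. So assume $\rho\ge\theta$.

\emph{The reference estimate.} Let $t$ be the least element of $Z$ with $\lambda E[S\ind(S>t)]\le\theta^3\delta$. By minimality, or because $\rho\ge\theta$ if $t=z_1$,
\begin{equation}\label{eq:t}
\lambda E[S\ind(S>t)]\le\theta^3\delta\le\lambda E[S\ind(S\ge t)].
\end{equation}
Let $\alpha=\theta^7/60$. Call $r$ \emph{high} if $P(S>t\mid r)\ge1/2$, and in that case put $K(r)=z_1$. Otherwise let $K(r)$ be the least $z$ with $P(S\le z\mid r)\ge\alpha$, so that $K(r)\le t$. In both cases $P(S\ge K\mid r)\ge1/2$.

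For high $r$, we have $E[|S-K|\mid r]\le E[S\mid r]\le2E[S\ind(S>t)\mid r]$. For other $r$, the quantile $K(r)$ minimizes $E[\alpha(S-z)^++(1-\alpha)(z-S)^+\mid r]$ over real $z$, so $\alpha E[|S-K|\mid r]\le E[|S-f(r)|\mid r]$. By~\eqref{eq:f} and~\eqref{eq:t},
\[
\Lambda\le\ln(1+\rho x/\alpha+2\theta^3).
\]
If $L\le2^{-9}$, then $x\le2L=2\theta^9$, so $\Lambda\le122\rho\theta^2$. Otherwise $\rho\ge\theta=1/2$ and $\Lambda\le L+O(1)=O(L)$. In either case, Lemma~\ref{lem:budget} with this $t$ gives checkpoints satisfying $y_{-1}\le te^{-\theta}$, $t\le y_0\le2t$, and
\begin{equation}\label{eq:phi2}
E[\Phi(S,\cl K)]\le\big(1+O(L^{1/9}+L)\big)E[T^{\SRPT}].
\end{equation}

\emph{The policy.} Let $I=\{\cl{z_1},\dots,\cl{z_n}\}$ be the interval of relevant classes. It contains $\cl t=0$. GradedTrust has two sets of parameters:
\begin{itemize}
\item for each estimate $r$, a distribution $\sigma_r$ on $I_r=\{k\in I:k\ge\cl{K(r)}\}$;
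\item a nondecreasing vector $B\in[0,1]^I$.
\end{itemize}
A job that declares $r$ draws a class $k$ from $\sigma_r$ and an independent uniform $\xi\in[0,1)$. It follows~\eqref{eq:rank}. If it is unfinished at age $y_m$, where $m\ge k$ and $B_m\le\xi<B_{m+1}$, it is sent to the back. Jobs at the back are served in order of their original arrival.

Lemma~\ref{lem:formula} applies. Let $\tilde u_\infty=1-\rho_{<\infty}$, so that $\delta\le\tilde u_\infty\le\tilde u_m$ for all $m$. By~\eqref{eq:soap}, a job of size $s$ that is sent to the back has mean response time
\[
\Pi(s)=G+\frac s{\tilde u_\infty},\qquad\text{where } G=\frac{A(\infty)}{\delta\,\tilde u_\infty}.
\]
A job of size $s$ and class $k$ therefore has mean response time
\[
F(s,k)=\tilde U(s,k)+(B_{\cl s}-B_k)^+\big(\Pi(s)-\tilde U(s,k)\big).
\]
Since $\tilde g_m\le G\delta/\tilde u_{m-1}\le G$ and $\tilde h\le1/\tilde u_\infty$,
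\begin{equation}\label{eq:gap}
\Pi(s)-\tilde U(s,k)\ge G-\tilde g_{\max(k,\cl s)}\ge0 .
\end{equation}

Let $\tilde D_m=\tilde g_m+\int_0^{y_m}\tilde h$. This is nondecreasing in $m$, and $\tilde D_0\le\Pi(y_0)$. Map each $(\sigma,B)$ to the set of pairs $(\sigma',B')$ such that $\sigma'_r$ is supported on the minimizers of $E[F(S,k)\mid r]$ over $I_r$, and
\[
B'_m=\tilde D_{\min(m,0)}/\Pi(y_0).
\]
The parameter space is compact and convex, and these sets are nonempty convex subsets of it. All denominators are bounded away from zero, so $F$ and $B'$ are continuous in $(\sigma,B)$ and the map has a closed graph. By Kakutani's theorem it has a fixed point, which we take as our parameters.

\emph{The punishment is effective.} By~\eqref{eq:t},
\[
\tilde u_{-1}\ge\omega(y_{-1})\ge\delta+(1-e^{-\theta})\theta^3\delta\ge\delta(1+\theta^4/2).
\]
Hence $G-\tilde g_0\ge\theta^4G/3$. Also $A(\infty)\ge t\theta^3\delta/2\ge y_0\theta^3\delta/4$, so
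\[
\Pi(y_0)=G\left(1+\frac{y_0\delta}{A(\infty)}\right)\le\frac{5G}{\theta^3}.
\]
Therefore
\begin{equation}\label{eq:eff}
\frac{G-\tilde g_0}{\Pi(y_0)}\ge\frac{\theta^7}{15}=4\alpha .
\end{equation}

\emph{Incentive compatibility.} Fix $r$ and $k\in I\setminus I_r$. Then $r$ is not high and $y_k<K(r)\le t$. It follows that
\[
k+1\le0,\qquad P(S\le y_k\mid r)<\alpha,\qquad P(y_k<S\le t\mid r)\ge\tfrac12-\alpha\ge\tfrac14 .
\]
Let $d_k=\tilde D_{k+1}-\tilde D_k\ge0$, and consider moving from class $k$ to class $k+1$.

If $s\le y_k$, there is no punishment in either class, and~\eqref{eq:U} gives $F(s,k+1)-F(s,k)\le d_k$. If $s>y_k$, then $\tilde U(s,k+1)\le\tilde U(s,k)$ by~\eqref{eq:U}, and the probability of punishment falls by $B_{k+1}-B_k=d_k/\Pi(y_0)$. Thus
\[
F(s,k)-F(s,k+1)\ge d_k\,\frac{\Pi(s)-\tilde U(s,k)}{\Pi(y_0)} .
\]
By~\eqref{eq:gap} and~\eqref{eq:eff}, this is nonnegative, and is at least $4\alpha d_k$ when $s\le t$. Averaging over $S$,
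\[
E[F(S,k)-F(S,k+1)\mid r]\ge\tfrac14\cdot4\alpha d_k-\alpha d_k=0 .
\]
So the minimum of $E[F(S,k)\mid r]$ over $I_r$ is also its minimum over $I$. An honest declaration attains this minimum, and any other declaration gives a lottery over $I$. The policy is therefore incentive compatible.

\emph{Response time.} For the same reason, $E[T]\le E[F(S,\cl K)]$. If $\cl s\le k$, then $F(s,k)\le D_k=\Phi(s,k)$. If $i=\cl s>k$, then $\tilde U(s,k)\le J_i$ and $B_i\Pi(y_0)\le\tilde D_i\le J_i$, so
\[
F(s,k)\le\tilde U(s,k)+B_i\Pi(s)\le2J_i+\frac{(s-y_0)^+}\delta\le\Phi(s,k)+\frac{(s-t)^+}\delta .
\]
By~\eqref{eq:t}, $E[(S-t)^+]/\delta\le\theta^3/\lambda\le\theta^2E[S]$. Together with~\eqref{eq:phi2}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build an instance in which honest users with the short estimate occasionally have long jobs. This happens just often enough that deterring lies costs as much as the estimates save.

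\begin{proof}
Let $\theta\in(0,1/4]$ and $p\in(0,1)$, let $\ell\ge1$ be an integer, and put $d=\ell\theta$. The sizes are $s_i=1+i\theta$ for $0\le i\le\ell$. With probability $p$ a job is \emph{long}, with $S=R=s_\ell$. Otherwise it is \emph{short}, with $R=1$. The sizes of short jobs are specified by $\pi_i=P(\text{short},\,S\ge s_i)$, where
\[
\pi_0=1-p,\qquad \pi_i=2^{\ell-i+1}pd\quad(1\le i\le\ell).
\]
This is a valid distribution provided $\pi_1\le\pi_0$. The example of Section~3 is the case $\ell=1$, $\theta=1/4$, $p=0.2$, with time rescaled.

Let $\mu=E[S]\in[1,s_\ell]$, let $s_{-1}=0$, and let $\mu_i=E[S-s_{i-1}\mid\text{short},\,S\ge s_i]$. For $i\ge1$ we have $\mu_i=\theta\sum_{j\ge i}\pi_j/\pi_i\le2\theta\le1/2$ and $\pi_i\ge2pd$. Put $\nu=p(s_\ell-\mu)\in[0,pd]$. Then
\begin{equation}\label{eq:dual}
\pi_i(\mu-\mu_i)\ge\nu\qquad(0\le i\le\ell),
\end{equation}
where the case $i=0$ is the identity $\mu=\pi_0\mu_0+ps_\ell$.

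\emph{No incentive compatible policy beats FCFS.} Fix such a policy, with $E[T]<\infty$. By a job's \emph{wait} over a period we mean the length of the period minus the service the job receives in it. Let $w$ be the mean total wait of a long job. Let $w_i$ be the mean wait of a short job while its age lies in $[s_{i-1},s_i)$, given that $S\ge s_i$.

Before a job reaches age $s_i$, the scheduler cannot tell which of $s_i,\dots,s_\ell$ is its size. So, given $S\ge s_i$, the wait of a short job at ages in $[s_{i-1},s_i)$ is independent of $S$. In particular, a long job that declares itself short has mean wait $\sum_iw_i$. Incentive compatibility gives
\begin{equation}\label{eq:ic}
w\le\sum_{i=0}^\ell w_i .
\end{equation}

The mean work in the system is at least $W=\lambda E[S^2]/(2\delta)$, its value under any work conserving policy. This $W$ is also the mean wait under FCFS. On the other hand, the mean work equals $\lambda$ times the expected time integral of one job's remaining size. Service contributes $S^2/2$ to that integral. Each unit of waiting at ages in $[s_{i-1},s_i)$ contributes at most $S-s_{i-1}$. Hence
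\[
W\le\frac{\lambda E[S^2]}2+\lambda\Big(\sum_i\pi_i\mu_iw_i+ps_\ell w\Big),
\]
which rearranges to $\mu W\le\sum_i\pi_i\mu_iw_i+ps_\ell w$. The policy's mean wait is $\overline W=\sum_i\pi_iw_i+pw$. By~\eqref{eq:dual} and~\eqref{eq:ic},
\[
\mu(\overline W-W)\ge\sum_i\pi_i(\mu-\mu_i)w_i-\nu w\ge\nu\Big(\sum_iw_i-w\Big)\ge0 .
\]
Thus $E[T]\ge E[T^{\mathrm{FCFS}}]$.

\emph{Parameters.} Take $p=\delta/4\le1/8$ and $\lambda=\rho/\mu$.
\begin{itemize}
\item If $x\le4$, take $\ell=1$ and $\theta=\sqrt x/8$. Then $\pi_1=2p\theta\le\theta/4$ and $2\theta\pi_1=\eps/64$. Also $\sqrt L+L\le3\sqrt x=24d$.
\item If $x>4$, take $\theta=1/4$ and $\ell=\lfloor\log_4x\rfloor$. Since $\ell2^\ell\le x$, we get $\pi_1\le\eps/16\le\theta/4$. Also $1\le L\le4\ell$, so $\sqrt L+L\le32d$.
\end{itemize}
In both cases $\pi_1\le\pi_0$ and $E|S-R|=\theta\sum_{i\ge1}\pi_i\le2\theta\pi_1\le\eps$. So the instance is valid and $\eps$-accurate. Moreover $pd\le\pi_1/2$, so $\mu-1\le pd+2\theta\pi_1\le\theta/4$. It follows that
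\[
s_\ell/\mu\ge1+d/2,\qquad \delta d=4pd\le1/8 .
\]

\emph{Prio beats FCFS.} Under nonpreemptive priority, long jobs have mean wait $W/(\delta+\lambda ps_\ell)$, and short jobs have $\delta$ times this. Since $p=\delta/4$ and $\rho\ge1/2$, the overall mean wait is
\[
W\,\frac{\delta+p\rho}{\delta+p\rho\,s_\ell/\mu}
=\frac{W}{1+\frac{\rho}{4+\rho}(s_\ell/\mu-1)}\le\frac W{1+\beta},
\qquad\text{where }\beta=\frac d{18}.
\]
Since $E[S^2]\ge\mu^2$, we have $\mu/W\le4\delta$, and so $(1+\beta)\mu/W\le3$. Therefore
\[
\frac{E[T^{\mathrm{FCFS}}]}{E[T^{\mathrm{Prio}}]}
\ge\frac{\mu+W}{\mu+W/(1+\beta)}
=1+\frac{\beta}{1+(1+\beta)\mu/W}\ge1+\frac d{72}.
\]
As $d\ge(\sqrt L+L)/32$, the theorem follows.
\end{proof}

\section{Conclusion}

For loads of at least $1/2$, and with idling allowed, the worst-case price of incentive compatibility without money is $1+\Theta(\sqrt L+L)$, where $L=\ln(1+\eps/(1-\rho))$. The price is close to $1$ when the mean relative error is small compared with the spare capacity, and it grows only logarithmically beyond that point.

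Several questions remain. For work conserving policies and small $L$, the loss lies between order $L^{1/2}$ and order $L^{1/9}$, and we do not know the right exponent. PostedTimes imposes rare long delays, so users who care about more than their mean response time would need a different design. Our policies also rely on knowing the joint distribution of sizes and estimates, and it would be useful to learn it from the jobs themselves. Finally, the multiserver question raised in~\cite{GM} is not addressed here.

\begin{thebibliography}{99}\small
\bibitem{Afeche} P.~Af\`eche. Incentive-compatible revenue management in queueing systems: optimal strategic delay. \emph{Manufacturing \& Service Operations Management} 15(3), 2013.
\bibitem{BKZ} N.~Bansal, B.~Kamphorst and B.~Zwart. Achievable performance of blind policies in heavy traffic. \emph{Mathematics of Operations Research} 43(3), 2018. arXiv:1512.07771.
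\bibitem{Becker} G.~S. Becker. Crime and punishment: an economic approach. \emph{Journal of Political Economy} 76(2), 1968.
\bibitem{FT} U.~Feige and M.~Tennenholtz. Mechanism design with uncertain inputs (to err is human, to forgive divine). \emph{STOC}, 2011. arXiv:1103.2520.
\bibitem{Gneiting} T.~Gneiting. Quantiles as optimal point forecasts. \emph{International Journal of Forecasting} 27(2), 2011.
\bibitem{GM} I.~Grosof and M.~Mitzenmacher. Incentive compatible queues without money. arXiv preprint, February 2022.
\bibitem{HB} M.~Harchol-Balter. \emph{Performance Modeling and Design of Computer Systems}. Cambridge University Press, 2013.
\bibitem{HR} J.~D. Hartline and T.~Roughgarden. Optimal mechanism design and money burning. \emph{STOC}, 2008.
\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Minimizing flow time nonclairvoyantly. \emph{Journal of the ACM} 50(4), 2003.
\bibitem{Kleinrock} L.~Kleinrock. A conservation law for a wide class of queueing disciplines. \emph{Naval Research Logistics Quarterly} 12, 1965.
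\bibitem{LOFBT} D.~X. Lin, C.~Onyeze, G.~Fikioris, S.~Banerjee and \'E.~Tardos. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067, 2026.
\bibitem{LLSW} C.~Liu, T.~Lykouris, J.~Shen and A.~Wierman. Sparse predict and demote: optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.
\bibitem{MW} H.~Mendelson and S.~Whang. Optimal incentive-compatible priority pricing for the M/M/1 queue. \emph{Operations Research} 38(5), 1990.
\bibitem{Mitz} M.~Mitzenmacher. Scheduling with predictions and the price of misprediction. \emph{ITCS}, 2020. arXiv:1902.00732.
\bibitem{Myerson} R.~B. Myerson. Incentive compatibility and the bargaining problem. \emph{Econometrica} 47(1), 1979.
\bibitem{Schrage} L.~Schrage. A proof of the optimality of the shortest remaining processing time discipline. \emph{Operations Research} 16(3), 1968.
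\bibitem{SM} L.~Schrage and L.~Miller. The queue M/G/1 with the shortest remaining processing time discipline. \emph{Operations Research} 14(4), 1966.
\bibitem{SGH} Z.~Scully, I.~Grosof and M.~Harchol-Balter. The Gittins policy is nearly optimal in the M/G/$k$ under extremely general conditions. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4(3), 2020.
\bibitem{SGM} Z.~Scully, I.~Grosof and M.~Mitzenmacher. Uniform bounds for scheduling with job size estimates. \emph{ITCS}, 2022. arXiv:2110.00633.
\bibitem{SOAP} Z.~Scully, M.~Harchol-Balter and A.~Scheller-Wolf. SOAP: one clean analysis of all age-based scheduling policies. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 2(1), 2018. arXiv:1712.00790.
\bibitem{WHO} A.~Wierman, M.~Harchol-Balter and T.~Osogami. Nearly insensitive bounds on SMART scheduling. \emph{SIGMETRICS}, 2005.
\end{thebibliography}

\end{document}
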